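\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{The VC dimension of non-overlapping neural networks\\ with a continuous activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network is non-overlapping if every node has at most one outgoing edge. Schmitt proved that such networks on $n$ inputs have VC dimension $\Theta(n\log n)$ with threshold gates and $\Omega(n\log n)$ with sigmoid gates, leaving open whether the second bound is tight. We show that it is not: the logistic sigmoid, like most monotone activation functions in use, gives $\Omega(n\log^2 n)$. We prove a matching upper bound for the softsign sigmoid and the leaky ReLU, and we determine the order for every continuous piecewise linear activation function. It is $n$, $n\log n$, $n\log^2 n$ or $n^2$. For the ReLU it is $n\log n$, with no restriction on the depth.
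\end{abstract}

\section{Introduction}
Networks shaped like a tree appear in statistical physics~\cite{BHK}, in models of dendrites~\cite{PBM}, and in learning theory, where they generalize read-once formulas~\cite{AHK,HGM}. We consider how many examples are needed to learn them. A \emph{non-overlapping network} with activation function $\sigma:\R\to\R$ is a rooted tree whose leaves are distinct input variables. Its other nodes are called \emph{gates}. A gate $v$ forms the \emph{pre-activation}
\[
z_v=b_v+\sum_{u\text{ child of }v}w_u\,y_u ,
\]
where $y_u$ is the value of the variable if $u$ is a leaf, and $y_u=\sigma(z_u)$ if $u$ is a gate. The network outputs $1$ if the pre-activation of the root is positive, and $0$ otherwise. Inputs, weights and biases are arbitrary real numbers.

A class of networks \emph{shatters} a finite set if it produces every binary labelling of that set. Its VC dimension is the largest size of a shattered set, and this number determines the sample complexity of PAC learning up to a constant factor~\cite{Hanneke}. We write $V_\sigma(n)$ for the VC dimension of the class of all non-overlapping networks on $\R^n$ with at most $n$ gates. Logarithms are to base $2$, and implicit constants may depend on $\sigma$.

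Schmitt~\cite{Schmitt} proved that the VC dimension is $\Theta(n\log n)$ for threshold gates and $\Omega(n\log n)$ for the logistic sigmoid. His work leaves open whether sigmoid gates give more than threshold gates. In general networks they do: Koiran and Sontag~\cite{KS} obtained a VC dimension quadratic in the number of weights. For piecewise linear networks with $W$ weights and depth $L$, the largest VC dimension is of order $WL$ up to a logarithmic factor~\cite{BMM,BHLM}. These lower bounds extract many bits from one weight by using intermediate values more than once, which a non-overlapping network cannot do. The general upper bounds give $O(n^4)$ for a logistic architecture~\cite{KM} and $O(n^2)$ for a piecewise linear one~\cite{GJ,BHLM}. To our knowledge these gaps have not been narrowed for trees of unrestricted depth.

We prove two theorems. The first answers the question about sigmoid gates.

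\begin{theorem}\label{thm:lower}
Let $\sigma$ be continuous and nondecreasing, and suppose that one of the following holds.
\begin{itemize}
\item[\rm(C1)] There are an open interval $J$ and a finite set $E$ such that, on $J\setminus E$, the function $\sigma$ is continuously differentiable, $\inf\sigma'>0$, and $1/\sigma'$ is not a polynomial.
\item[\rm(C2)] There are $c_1<c_2<c_3<c_4$ such that $\sigma$ is strictly increasing on $[c_1,c_2]$ and on $[c_3,c_4]$, and constant on $[c_2,c_3]$.
\end{itemize}
Then for every integer $\ell\ge1$ there is one non-overlapping architecture, with at most $19\cdot2^\ell$ gates and as many inputs, that shatters at least $2^\ell\ell^2/8$ points. Hence $V_\sigma(n)=\Omega(n\log^2n)$.
\end{theorem}

The logistic sigmoid satisfies (C1), since $1/\sigma'(z)=2+2\cosh z$. The proof is in Section~\ref{sec:lower}. It uses folding, a familiar source of complexity in deep networks~\cite{MPCB}. A monotone network that reads a number once cannot fold it. It can, however, fold a \emph{pair} of numbers: for suitable increasing $g$ and $h$, the map $(y,y')\mapsto(h(y)-h(y'),\,g(y)-h(y'))$ covers a small square many times. The choice of preimage stores some bits, and both real degrees of freedom remain available for the next level of the tree. The second theorem limits what any construction can achieve.

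\begin{theorem}\label{thm:upper}
{\rm(a)} Let $\sigma$ be monotone. Suppose that $\R$ is partitioned into finitely many intervals, on each of which $\sigma$ is a ratio of two affine functions with positive denominator. Then $V_\sigma(n)=O(n\log^2n)$.

{\rm(b)} Let $\sigma$ be a \emph{ramp}, that is, $\sigma(z)=\min(\max(\alpha z+\beta,A),A')$ with $A\le A'$, where $A=-\infty$ and $A'=\infty$ are allowed. Then $V_\sigma(n)=O(n\log n)$.
\end{theorem}

Part (a) shows that Theorem~\ref{thm:lower} is sharp for the softsign sigmoid $z/(1+|z|)$ and for the leaky ReLU. Part (b) covers the ReLU. The proof is in Section~\ref{sec:upper}, which ends with the classification of all continuous piecewise linear activation functions. Theorem~\ref{thm:upper} does not apply to the logistic sigmoid, for which we improve only the lower bound.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
In this section every gate has exactly one leaf among its children, with a nonzero weight. We call this leaf the \emph{private input} of the gate. Through the private inputs, an input point can add any offset it likes to each pre-activation. We first study a path of such gates.

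\begin{definition}\label{def:chain}
A \emph{chain} of length $K$ is given by weights $a_1,\dots,a_K>0$. For offsets $\beta\in\R^K$ put
\[
z_1(y)=a_1y+\beta_1,\qquad z_{k+1}(y)=a_{k+1}\sigma(z_k(y))+\beta_{k+1}\quad(1\le k<K).
\]
The functions $z_K$ obtained as $\beta$ varies are the \emph{functions of the chain}.
\end{definition}

These functions are continuous and nondecreasing on $\R$. The next lemma says that their differences can still oscillate in a prescribed way.

\begin{lemma}\label{lem:chain}
Let $\sigma$ be as in Theorem~\ref{thm:lower} and let $r\ge1$ be an integer. There are a chain of length between $2$ and $3\cdot2^r$, functions $h,g,h_1,\dots,h_r$ of this chain, and compact intervals $I_s\subset(-1,1)$ indexed by $s\in\{-1,1\}^r$, such that for every $s$:
\begin{itemize}
\item[\rm(i)] $h(-1)<h<h(1)$ on $I_s$;
\item[\rm(ii)] $g-h$ takes both a positive and a negative value on $I_s$;
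\item[\rm(iii)] $s_\mu(h_\mu-h)>0$ on $I_s$ for $\mu=1,\dots,r$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $L=2^r$.

\emph{Case} (C1). Let $P\subset(-1,1)$ be finite. Call a chain, together with a choice of offsets, \emph{admissible for $P$} if $z_k([-1,1])\subset J$ and $z_k(P)\cap E=\emptyset$ for all $k<K$. Then $z_1,\dots,z_K$ are strictly increasing on $[-1,1]$ and have positive derivatives on $P$. Moreover, $z_K(p)$ is differentiable in $\beta$ for $p\in P$, with
\[
\frac{\partial z_K(p)}{\partial\beta_k}=\frac{z_K'(p)}{z_k'(p)} .
\]
Call the chain \emph{free on $P$} if, in addition, the vectors $u_k=(1/z_k'(p))_{p\in P}$ span $\R^P$. The differential of $\beta\mapsto(z_K(p))_{p\in P}$ is then onto. So arbitrarily small changes of $\beta$ move the values $z_K(p)$ in any prescribed directions.

An \emph{extension} replaces $z_K$ by $az_K+b$, where $a>0$, and appends the stage $z_{K+1}=\sigma(az_K+b)$. We claim that a chain admissible for $P$ can be made free on $P$ by at most $|P|-1$ extensions. An admissible extension preserves the span of the old vectors $u_k$ and adds the vector
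\[
u_{K+1}(p)=a^{-1}u_K(p)\,\rho(ay_p+b),\qquad \rho=1/\sigma',\quad y_p=z_K(p).
\]
Suppose that $c\ne0$ is orthogonal to $u_1,\dots,u_K$. It suffices to find an admissible extension for which $c$ is not orthogonal to $u_{K+1}$. We use the smoothing argument of Leshno et al.~\cite{LLPS}.

Assume there is no such extension, and put $c'_p=c_pu_K(p)$. Let $\varphi$ be smooth with compact support in $J$. For small $a>0$, all but finitely many $b$ in the support of $\varphi$ give an admissible extension, so $\sum_pc'_p\rho(ay_p+b)=0$ for these $b$. The function $\rho$ is bounded, and integration against $\varphi(b)$ gives
\[
\sum_{p}c'_p\int_J\rho(t)\,\varphi(t-ay_p)\,dt=0\qquad\text{for all small }a>0 .
\]
The left side is smooth in $a$ near $0$. Differentiating $j$ times at $a=0$ yields
\[
\Big(\sum_pc'_p\,y_p^{\,j}\Big)\int_J\rho\,\varphi^{(j)}=0 .
\]
The $y_p$ are distinct and $c'\neq0$, so by the Vandermonde determinant the first factor is nonzero for some $j$. Since $\varphi$ was arbitrary, the $j$th distributional derivative of $\rho$ vanishes on $J$. Thus $\rho$ is a polynomial on $J\setminus E$, contrary to (C1). This proves the claim.

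We apply the claim twice. Start from $z_1(y)=y$ and $L$ distinct points $p_s\in(-1,1)$, and extend to a chain that is free on these points. Let $\tilde h$ be its function. Small changes of the offsets give functions $\tilde h_1,\dots,\tilde h_r$ that satisfy
\begin{equation}\label{eq:first}
s_\mu(\tilde h_\mu-\tilde h)>0,\qquad \tilde h(-1)<\tilde h_\mu<\tilde h(1)
\end{equation}
at $p_s$. Choose $q_s>p_s$ so close to $p_s$ that the intervals $I_s=[p_s,q_s]$ are disjoint subsets of $(-1,1)$, that \eqref{eq:first} holds on $I_s$, and that the chain is admissible for all $2L$ endpoints.

Now extend the chain until it is free on these endpoints. Its length is at most $3L$, and at least $2$. Its function is $h=G\circ\tilde h$, where the appended part $G$ is strictly increasing on $[\tilde h(-1),\tilde h(1)]$. The functions $h_\mu=G\circ\tilde h_\mu$ belong to the extended chain, and they satisfy (iii) by \eqref{eq:first}. Property (i) holds because $h$ is strictly increasing on $[-1,1]$. By freeness there is a function $g$ of the chain with $g(p_s)<h(p_s)$ and $g(q_s)>h(q_s)$ for every $s$. This is (ii).

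\emph{Case} (C2). Offsets absorb a constant added to $\sigma$, so assume $\sigma=0$ on $[c_2,c_3]$. By a \emph{plateau} we mean a maximal nondegenerate interval on which a function is constant. We construct compact intervals $D_j$ and functions $H_j$ such that the restriction of $H_j$ to $D_j$ has exactly $j$ plateaus, all in the interior of $D_j$.

Let $H_0(y)=y$ and $D_0=[-1,1]$. Given $H_{j-1}$, choose $b_j$ in the interior of $D_{j-1}$ and outside the plateaus. If $w_j>0$ is large, the function $w_j\sigma+b_j$ maps an interval $D_j\subset[c_1,c_4]$, containing $[c_2,c_3]$ in its interior, onto $D_{j-1}$. It collapses $[c_2,c_3]$ to $b_j$ and is otherwise injective on $D_j$. Put
\[
H_j(y)=H_{j-1}(w_j\sigma(y)+b_j).
\]
Its plateaus in $D_j$ are $[c_2,c_3]$ and the preimages of the old plateaus.

Let $h$ be $H_L$ composed with the increasing affine map from $[-1,1]$ onto $D_L$. It is a function of a chain of length $L+1$. Let $[p_j,q_j]\subset(-1,1)$ be its plateau created at step $j$. For $y\in(p_j,q_j)$, the gate introduced at step $j$ has its pre-activation in $(c_2,c_3)$. Choose $\varepsilon>0$ so small that $I_j=[q_j-2\varepsilon,\,q_j-\varepsilon/2]$ lies in $(p_j,q_j)$ for all $j$, and index these $L$ intervals by $\{-1,1\}^r$. Then (i) holds.

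For $\varepsilon'>0$, the function $g(y)=h(y+\varepsilon)-\varepsilon'$ belongs to the same chain. The difference $g-h$ equals $-\varepsilon'$ at the left end of $I_j$. At the right end it equals $h(q_j+\varepsilon/2)-h(q_j)-\varepsilon'$, which is positive for small $\varepsilon'$. This is (ii).

After a small change of $b_1,\dots,b_L$, the gate of step $j$ still outputs $0$ on $I_j$. So on $I_j$ the chain computes the constant $H_{j-1}(b_j)$. This constant depends only on $b_1,\dots,b_j$, and it does so continuously. While $b_1,\dots,b_{j-1}$ are unchanged, it is strictly increasing in $b_j$ near the original value. Change $b_L,b_{L-1},\dots,b_1$ in this order, each by so little that the signs already obtained persist. In this way the change of $h$ gets any prescribed sign on each $I_j$, which gives (iii).
\end{proof}

We next describe a network that stores $M$ bits and still has $N$ real values at its disposal.

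\begin{definition}\label{def:module}
Consider a non-overlapping network with fixed weights in which every gate has a private input. Let $z(\theta,x)$ be the pre-activation of the root for the bias vector $\theta$ and the input $x$. The network is an \emph{$(N,M)$-module} if there are $\delta>0$, \emph{coordinate points} $\xi_1,\dots,\xi_N$ and \emph{test points} $\eta_1,\dots,\eta_M$ with the following property. For all $t\in[-1,1]^N$ and $e\in\{-1,1\}^M$ there is $\theta$ such that
\[
z(\theta,\xi_i)=\delta t_i\quad(1\le i\le N),\qquad e_\nu\,z(\theta,\eta_\nu)\ge\delta\quad(1\le\nu\le M).
\]
\end{definition}

A module shatters its test points. Two copies of a module can be joined so that they store additional bits and lose no coordinate.

\begin{lemma}\label{lem:double}
If there is an $(N,M)$-module with $S$ gates and $N\ge1$, then for every integer $r\ge1$ there is a $(2N,\,2M+rN)$-module with at most $2S+6\cdot2^r$ gates.
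\end{lemma}

\begin{proof}
Take the chain of Lemma~\ref{lem:chain}, of length $K$, and two copies of the module on disjoint inputs. In each copy, multiply the incoming weights and the bias of the root by $a_1/\delta$. Use this gate as the first stage of the chain, and add $K-2$ gates for the stages $2,\dots,K-1$. Join the two paths to a new root with weights $a_K$ and $-a_K$. Every new gate gets a private input and bias $0$. The result is non-overlapping and has $2S+2K-3$ gates.

Let $x,x'$ be input points of the old module, and let $f,f'$ be functions of the chain. By setting the private inputs along the two paths and at the new root, we obtain a point at which the new root has pre-activation
\[
f\big(z(\theta,x)/\delta\big)-f'\big(z(\theta',x')/\delta\big)
\]
for all bias vectors $\theta,\theta'$ of the two copies. Write
\[
y_i=z(\theta,\xi_i)/\delta,\quad y_i'=z(\theta',\xi_i)/\delta,\quad v_\nu=z(\theta,\eta_\nu)/\delta,\quad v_\nu'=z(\theta',\eta_\nu)/\delta .
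\]
The $2N$ new coordinate points are those that give
\begin{equation}\label{eq:coord}
h(y_i)-h(y_i')\quad\text{and}\quad g(y_i)-h(y_i').
\end{equation}
The $rN+2M$ new test points are those that give
\begin{equation}\label{eq:test}
h_\mu(y_i)-h(y_i'),\qquad h(v_\nu)-h(y_1'),\qquad h(y_1)-h(v_\nu').
\end{equation}

By compactness there is $\gamma>0$ such that, on every $I_s$, we have $h(-1)+\gamma\le h\le h(1)-\gamma$ and $s_\mu(h_\mu-h)\ge\gamma$, and $g-h$ takes every value in $[-\gamma,\gamma]$. Put $\delta'=\gamma/2$. Suppose that targets $\delta't_i$ and $\delta't_i'$, with $t_i,t_i'\in[-1,1]$, are prescribed for \eqref{eq:coord}, and that signs are prescribed for \eqref{eq:test}.

Fix $i$, and let $s\in\{-1,1\}^r$ list the signs prescribed for $h_\mu(y_i)-h(y_i')$, $\mu=1,\dots,r$. By the intermediate value theorem we can choose first $y_i\in I_s$ and then $y_i'\in[-1,1]$ with
\[
(g-h)(y_i)=\delta'(t_i'-t_i),\qquad h(y_i')=h(y_i)-\delta't_i .
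\]
The two quantities in \eqref{eq:coord} then equal $\delta't_i$ and $\delta't_i'$. Also
\[
s_\mu\big(h_\mu(y_i)-h(y_i')\big)\ge\gamma-\delta'=\delta' .
\]

By Definition~\ref{def:module} there is $\theta$ that realizes all the chosen $y_i$ and makes $v_\nu\ge1$ or $v_\nu\le-1$, as we wish for each $\nu$. The same holds for $\theta'$, $y_i'$ and $v_\nu'$. Both $h(y_1)$ and $h(y_1')$ lie in $[h(-1)+\delta',\,h(1)-\delta']$, and $h$ is nondecreasing on $\R$. So the last two quantities in \eqref{eq:test} can be given their prescribed signs, with absolute value at least $\delta'$.
\end{proof}

Theorem~\ref{thm:lower} follows by using longer chains at higher levels of the tree, where there are fewer of them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A single gate with pre-activation $\theta+x$ is a $(1,0)$-module. Apply Lemma~\ref{lem:double} $\ell$ times, with $r_j=\lceil j/2\rceil$ at step $j$. After step $j$ we have a $(2^j,M_j)$-module with $S_j$ gates, where
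\[
M_j=2M_{j-1}+r_j2^{j-1},\qquad S_j\le2S_{j-1}+6\cdot2^{r_j}.
\]
Dividing by $2^j$ and summing gives
\[
\frac{M_\ell}{2^\ell}=\frac12\sum_{j=1}^{\ell}r_j\ge\frac{\ell^2}{8},\qquad
\frac{S_\ell}{2^\ell}\le1+6\sum_{j\ge1}2^{-\lfloor j/2\rfloor}=19 .
\]
There is one input per gate, and the $M_\ell$ test points are shattered.
\end{proof}

Thus every level in the upper half of the tree stores $\Omega(n\log n)$ new bits in the same $\Theta(n)$ biases. The weights are the same for all labellings.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
An architecture is specified by the number of gates and by the parent, if any, of each gate and variable. So there are at most $n(n+1)^{2n}=2^{O(n\log n)}$ architectures. We fix one and count the labellings it produces on $m$ points. It has at most $3n$ parameters. We regard the root as a gate whose activation function is the identity.

A \emph{fragment} consists of a gate and all the gates below it, except possibly for one gate $u$ strictly below it and the gates below $u$. If $u$ is present in this description, we call it the \emph{hole} of the fragment and treat its output as a free real variable $y$. The following splitting goes back to Brent's parallel evaluation of formulas~\cite{Brent}.

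\begin{lemma}\label{lem:split}
In every fragment $F$ one can choose a \emph{pivot} gate whose removal splits $F$ into fragments, called its \emph{parts}. At most two parts have a hole: the part above the pivot, and one part below the pivot that inherits the hole of $F$. Repeated splitting, starting from the whole network, produces at most $n$ fragments and ends after $O(\log n)$ levels.
\end{lemma}

\begin{proof}
Call a gate of $F$ heavy if it and the gates of $F$ below it number more than $|F|/2$. The top gate is heavy. If $F$ has no hole, take a lowest heavy gate as the pivot. Then every part has at most $|F|/2$ gates. If $F$ has a hole, take the lowest heavy gate on the path from the top gate to the hole. Then the parts with a hole have at most $|F|/2$ gates, and the other parts fall under the first case. So the size is at least halved in every two levels. Each gate is the pivot of exactly one fragment.
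\end{proof}

The \emph{height} of a fragment is $0$ if it is a single gate, and otherwise one more than the largest height of its parts. For part (a) we also need the following consequence of Warren's theorem~\cite{Warren}; see \cite{GJ} for the version that allows zeros.

\begin{lemma}\label{lem:warren}
Let $s,\Delta,D\ge1$. Any $s$ real polynomials of degree at most $\Delta$ in $D$ variables produce at most $(8e\Delta s)^D$ sign vectors in $\{-,0,+\}^s$.
\end{lemma}

We refine the parameter space in rounds, as in \cite{BMM,BHLM}, but with one round for each height in place of one for each layer. The link between parallel evaluation and VC dimension also appears in~\cite{AM}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Call the intervals in the hypothesis \emph{pieces}, and let $q$ be their number. A \emph{pattern} of a fragment $F$ assigns a piece to each of its gates. For parameters $\theta$ and an input $x$, the \emph{profile} of $F$ is the set of patterns taken by the pre-activations as $y$ ranges over $\R$. If there is no hole, the profile is a single pattern.

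At each gate at most one child depends on $y$, and $\sigma$ is monotone. Hence every pre-activation is a monotone function of $y$ and changes its piece at most $q-1$ times. A profile therefore has at most $qn$ elements. A pattern in the profile of $F$ restricts to a pattern in the profile of each part. So the profiles of the parts determine a list of at most $q(qn)^2$ \emph{candidates} that contains the profile of $F$.

Fix $x$ and a candidate $\pi$, and evaluate $F$ formally with the formulas prescribed by $\pi$. A leaf, or the hole, is represented by its value over the denominator $1$. If the children of $v$ are represented by fractions $P_u/Q_u$, represent $z_v$ by $\tilde P_v/\tilde Q_v$, where
\[
\tilde Q_v=\prod_uQ_u,\qquad \tilde P_v=b_v\tilde Q_v+\sum_uw_uP_u\prod_{u'\ne u}Q_{u'} .
\]
If the activation function equals $(\alpha z+\beta)/(\alpha'z+\beta')$ on the piece $\pi(v)$, put $P_v=\alpha\tilde P_v+\beta\tilde Q_v$ and $Q_v=\alpha'\tilde P_v+\beta'\tilde Q_v$. Different children involve disjoint variables. Hence all these polynomials have degree at most one in each parameter and in $y$.

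As long as the gates below $v$ lie in their prescribed pieces, we have $\tilde Q_v>0$ and $z_v=\tilde P_v/\tilde Q_v$. By induction from the leaves, $F$ takes the pattern $\pi$ if and only if, for every gate $v$ and every finite endpoint $\kappa$ of $\pi(v)$, the polynomial $\tilde P_v-\kappa\tilde Q_v$ has the appropriate sign. This is a system of at most $2n$ inequalities
\begin{equation}\label{eq:system}
A_i(\theta)\,y+B_i(\theta)>0\quad\text{or}\quad A_i(\theta)\,y+B_i(\theta)\ge0 ,
\end{equation}
where $A_i$ and $B_i$ have degree at most $3n$. The signs of $A_i$, $B_i$ and $A_iB_j-A_jB_i$ determine the directions of these half-lines and the order of their endpoints. So $O(n^2)$ polynomials of degree at most $6n$ decide whether \eqref{eq:system} has a solution $y$, that is, whether $\pi$ is in the profile.

Now fix $m$ input points. Suppose that the profiles of all fragments of height less than $k$ are fixed at all these points. There are at most $n$ fragments of height $k$. Their profiles at all the points are determined by the signs of $O(m\cdot n\cdot n^2\cdot n^2)$ fixed polynomials in $\theta$. By Lemma~\ref{lem:warren} there are at most $(Cmn^6)^{3n}$ possibilities, where $C$ depends only on $q$.

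After $O(\log n)$ rounds the pattern of the whole network is fixed at every point. The outputs are then determined by the signs of $m$ more polynomials, the numerators at the root. If the $m$ points are shattered, summing over the architectures gives
\[
2^m\le2^{O(n\log n)}\,(Cmn^6)^{O(n\log n)} .
\]
Hence $m=O(n\log n\cdot\log(mn))$, and so $m=O(n\log^2n)$.
\end{proof}

This count pays a factor $m^{O(n)}$ in each round. For part (b) we avoid that cost with a support-set argument of the kind used in sample compression~\cite{LW}, applied at every fragment.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
\emph{Removing the inner weights.} Absorb $\alpha$ and $\beta$ into the weights and biases, so that $\sigma(z)=\min(\max(z,A),A')$. Let $W_v$ be the product of the weights on the path from the gate $v$ to the root, and put $\tilde y_v=W_vy_v$. Then
\begin{equation}\label{eq:clip}
\tilde y_v=\min\Big(\max\Big(\tilde b_v+\sum_{i}\tilde w_ix_i+\sum_{u}\tilde y_u,\ a_v\Big),\ a_v'\Big).
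\end{equation}
Here $i$ runs over the leaves and $u$ over the gates among the children of $v$, and $\tilde b_v=W_vb_v$, $\tilde w_i=W_vw_i$. The levels $a_v\le a_v'$ are $W_vA$ and $W_vA'$ in increasing order, and both are $0$ if $W_v=0$. At the root they are $-\infty$ and $\infty$. On a finite set of inputs, infinite levels can be replaced by finite ones. It is therefore enough to count the labellings produced by \eqref{eq:clip} when all $\tilde b_v,\tilde w_i,a_v,a_v'$ are free real parameters. Let $d_F$ be the number of these parameters that belong to the gates of a fragment $F$. The whole network has at most $4n$ of them.

\emph{Evaluating a fragment.} Let the triple $(c,a,a')$ stand for the function $y\mapsto\min(\max(y+c,a),a')$. By the distributive law for $\max$ and $\min$,
\[
(\bar c,\bar a,\bar a')\circ(c,a,a')=\Big(c+\bar c,\ \max(a+\bar c,\bar a),\ \min\big(\max(a'+\bar c,\bar a),\bar a'\big)\Big).
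\]
A composition thus takes three comparisons.

At an input $x$ we compute, recursively, a triple for each fragment with a hole and a value for each fragment without one. First process the parts of $F$. Form the triple of the pivot $v$: its levels are $a_v,a_v'$, and its first entry is $\tilde b_v+\sum_i\tilde w_ix_i$ plus the values of the parts without a hole. Compose it with the triples of the other parts. If $F$ has a hole, this takes at most two compositions. If $F$ has no hole, it takes at most one, after which we evaluate at $y=0$ and test whether the value is positive. In both cases $F$ needs at most six comparisons beyond those of its parts.

The \emph{transcript} of $F$ at $x$ is the list of outcomes of all its comparisons, including those made for the parts. Each comparison asks whether $\lambda(\theta)>0$. Here $\lambda$ is a homogeneous linear form in the parameters $\theta\in\R^{d_F}$, and it is determined by $x$ and the earlier outcomes. Let $T_F(m)$ be the largest number of $m$-tuples of transcripts that occur on $m$ input points as $\theta$ varies.

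\emph{Reducing the number of points.} Put $d=d_F$. We claim that
\begin{equation}\label{eq:compress}
T_F(m)\le\binom md\,T_F(d)\qquad(m\ge d).
\end{equation}
To a transcript at a point associate a closed polyhedron, with the constraint $\lambda\ge1$ for each outcome $\lambda>0$ and the constraint $\lambda\le0$ for each opposite outcome. Every $\theta$ in this polyhedron produces that transcript. If an $m$-tuple of transcripts occurs for some $\theta$, then a large multiple of $\theta$ lies in all $m$ polyhedra. Let $\theta^*$ be the unique point of least Euclidean norm in their intersection.

By the optimality conditions, $\theta^*$ is a nonnegative combination of the inner normals of the constraints that are tight at $\theta^*$. By Carath\'eodory's theorem, at most $d$ of these normals suffice. So there are $d$ input points such that $\theta^*$ is already the point of least norm in the intersection of their $d$ polyhedra. These $d$ points and their transcripts determine $\theta^*$, and $\theta^*$ determines all $m$ transcripts. This proves \eqref{eq:compress}.

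\emph{Counting.} Put $C=64e$. We show by induction on the height $k$ of $F$ that
\[
T_F(m)\le(C^{k+1}m)^{d_F}\qquad(m\ge d_F).
\]
The parts $F'$ of $F$ have disjoint parameters and height less than $k$. With $d=d_F$ this gives
\[
T_F(d)\le2^{6d}\prod_{F'}T_{F'}(d)\le2^{6d}\prod_{F'}(C^kd)^{d_{F'}}\le(64\,C^kd)^d ,
\]
where the product is empty if $k=0$. Combining this with \eqref{eq:compress} and $\binom md\le(em/d)^d$ completes the induction.

For the whole network $C^{k+1}=n^{O(1)}$, and the transcript contains the output. So if $m\ge4n$ points are shattered, then $2^m\le2^{O(n\log n)}(n^{O(1)}m)^{4n}$. Hence $m=O(n\log n)$.
\end{proof}

Both bounds remain true if variables may be read several times and only the gates must have at most one outgoing edge, with $n$ replaced by the number of edges. Such a network is a non-overlapping one, restricted to inputs with repeated coordinates. We can now treat all continuous piecewise linear activation functions.

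\begin{theorem}\label{thm:class}
Let $\sigma$ be continuous and piecewise linear with finitely many pieces. Then
\[
V_\sigma(n)=\begin{cases}
\Theta(n)&\text{if $\sigma$ is affine,}\\
\Theta(n\log n)&\text{if $\sigma$ is a ramp and is not affine,}\\
\Theta(n\log^2n)&\text{if $\sigma$ is monotone and is not a ramp,}\\
\Theta(n^2)&\text{if $\sigma$ is not monotone.}
\end{cases}
\]
In each case a single architecture attains the lower bound.
\end{theorem}

\begin{proof}
\emph{Affine $\sigma$.} The networks compute halfspaces, so $V_\sigma(n)=n+1$.

\emph{Ramps.} The upper bound is Theorem~\ref{thm:upper}(b). The lower bound is the analogue of Schmitt's~\cite{Schmitt}, and we include a short proof. Let $k=2^r\ge8$, and let $\kappa$ be a point where the slope of $\sigma$ changes. For small $\varepsilon>0$ and integers $|u|\le k$,
\[
\sigma(\kappa+\varepsilon(u+1))-2\sigma(\kappa+\varepsilon u)+\sigma(\kappa+\varepsilon(u-1))
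\]
is a fixed nonzero multiple of the indicator of $u=0$. Let $\pi:\{0,1\}^r\to\{1,\dots,k\}$ be a bijection. For each $c\in\{0,1\}^r$ use three gates to form this indicator for $u=\pi(c)-t_c$. Their biases hold $\pi(c)$, and their private inputs supply $t_c\in\{0,\dots,k\}$. The root adds the $k$ indicators and subtracts $1/2$.

For $1\le t\le k$ and $1\le\mu\le r$, take the input with $t_c=t$ if $c_\mu=1$ and $t_c=0$ otherwise. The output is the $\mu$th bit of $\pi^{-1}(t)$. So $3k+1$ gates produce $k!\ge2^{m/2}$ labellings of $m=kr$ points. By Sauer's lemma~\cite{Sauer}, the VC dimension $V$ on these points satisfies $(em/V)^V\ge2^{m/2}$. Hence $V=\Omega(m)=\Omega(k\log k)$.

\emph{Other monotone $\sigma$.} Replacing $\sigma$ by $-\sigma$ does not change the class, so let $\sigma$ be nondecreasing. As it is not a ramp, at least two of its maximal linear pieces have positive slope. Take two consecutive such pieces. Either they are adjacent and have different slopes, which gives (C1), or a constant piece separates them, which gives (C2). Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}(a).

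\emph{Non-monotone $\sigma$.} The upper bound is that of~\cite{GJ}. In the notation of part (a), the whole network has at most $q^n$ patterns. For each of them, $2n+1$ polynomials of degree at most $3n$ decide whether it is taken and what the output is. Lemma~\ref{lem:warren} gives $2^m\le2^{O(n\log n)}(Cmn^2q^n)^{3n}$, so $m=O(n^2)$.

For the lower bound we use bit extraction, as in \cite{KS,BMM}. Some increasing piece and some decreasing piece are adjacent, or are separated only by a constant piece. So there are disjoint compact intervals $I_0,I_1$ on which $\sigma$ is affine and nonconstant and has the same image. Choose $f=a\sigma+b$ that maps each of them onto the convex hull $H$ of $I_0\cup I_1$. Let $g_0:H\to I_0$ and $g_1:H\to I_1$ be the affine inverses of $f$. Given bits $s_{ij}$ for $1\le i,j\le k$, fix $y\in H$ and put
\[
\theta_i=g_{s_{i1}}\circ\dots\circ g_{s_{ik}}(y),\qquad\text{so that}\quad f^{\,j-1}(\theta_i)\in I_{s_{ij}} .
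\]
Here powers denote iterates. A path of $k$ gates computes $f^{k-1}(x_0+\sum_i\theta_ix_i)$. Since $g_0^{\,k-j}$ is affine, there is an input, independent of $\theta$, for which the argument equals $g_0^{\,k-j}(\theta_i)$. At this input the path computes $f^{\,j-1}(\theta_i)$. Comparison with a point between $I_0$ and $I_1$ gives $s_{ij}$, so $k^2$ points are shattered.
\end{proof}

\section{Examples}
Table~\ref{tab} applies the results to common activation functions. Where it lists $1/\sigma'$, this function is not a polynomial, so (C1) holds. One may take $J=(-1,0)$ for the ELU and $J=(-1,1)$ in the other cases.

\begin{table}[ht]
\centering
\caption{VC dimension of non-overlapping networks with $n$ inputs and at most $n$ gates.}\label{tab}
\begin{tabular}{lll}
\toprule
Activation function & Relevant property & $V_\sigma(n)$\\
\midrule
Threshold & proved in \cite{Schmitt} & $\Theta(n\log n)$\\
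ReLU, hard sigmoid & ramp & $\Theta(n\log n)$\\
Leaky ReLU & $1/\sigma'$ has a jump & $\Theta(n\log^2n)$\\
Soft thresholding & (C2) & $\Theta(n\log^2n)$\\
Softsign & $1/\sigma'=(1+|z|)^2$ & $\Theta(n\log^2n)$\\
Logistic sigmoid & $1/\sigma'=2+2\cosh z$ & $\Omega(n\log^2n)$\\
Hyperbolic tangent & $1/\sigma'=\cosh^2z$ & $\Omega(n\log^2n)$\\
Softplus & $1/\sigma'=1+e^{-z}$ & $\Omega(n\log^2n)$\\
ELU & $1/\sigma'=e^{-z}$ for $z<0$ & $\Omega(n\log^2n)$\\
Absolute value & not monotone & $\Theta(n^2)$\\
GELU, SiLU & Proposition~\ref{prop:min} & $\Omega(n^2)$\\
\bottomrule
\end{tabular}
\end{table}

The GELU and the SiLU are neither monotone nor piecewise linear. Each has a strict minimum on the negative axis, and this is enough for bit extraction.

\begin{proposition}\label{prop:min}
Let $\sigma$ be continuous, strictly decreasing on $[\kappa-2\varepsilon,\kappa]$ and strictly increasing on $[\kappa,\kappa+2\varepsilon]$, where $\varepsilon>0$. Then $V_\sigma(n)=\Omega(n^2)$.
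\end{proposition}

\begin{proof}
Put $f(u)=\sigma(\kappa+u)-\sigma(\kappa)$ and $\tilde f(u)=\sigma(\kappa+\varepsilon+u)-\sigma(\kappa+\varepsilon)$. Fix $k$. There is a neighbourhood $U$ of $0$ on which the first $k$ iterates of $\tilde f$ preserve signs.

Every small $v>0$ has one positive and one negative preimage under $f$ in $[-2\varepsilon,2\varepsilon]$, and both tend to $0$ with $v$. Let $Y_k=\{0\}$ and $\tau>0$. For $j=k,\dots,1$, put $c_j=\tau+\max_{u\in Y_j}|u|$ and let $Y_{j-1}$ be the set of these preimages of $Y_j+c_j$. For small $\tau$, all these sets are defined and lie in $U$. For every $s\in\{-1,1\}^k$ there is then $u_0\in Y_0$ whose orbit $u_j=f(u_{j-1})-c_j$ satisfies $u_j\in Y_j$ and $\operatorname{sign}u_{j-1}=s_j$ for $1\le j\le k$.

Store $k$ such numbers as the input weights of the first gate in a path of $k+1$ gates, joined by unit weights and each with a private input. The point indexed by $(i,j)$ selects the $i$th number. Its offsets make the path apply $f-c_1,\dots,f-c_{j-1}$, and then $\tilde f$ at every remaining step. The output is the $j$th sign stored in the $i$th number. So $k^2$ points are shattered with $2k+1$ inputs.
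\end{proof}

\section{Conclusion}
Non-overlapping networks with sigmoid gates have VC dimension $\Omega(n\log^2n)$. They therefore need asymptotically more examples than non-overlapping threshold networks, and the bound $\Omega(n\log n)$ of~\cite{Schmitt} is not tight for them. The new bound is the exact order for the softsign sigmoid. For continuous piecewise linear activation functions the order is now known in all cases, and it separates the ReLU from the leaky ReLU.

The exact order for the logistic sigmoid remains open, since we have not improved the upper bound of~\cite{KM}. Every network with one hidden layer and $W$ weights is a restriction of a non-overlapping network of size $O(W)$. A matching bound $O(n\log^2n)$ would therefore also give the nearly linear bound $O(W\log^2W)$ for ordinary logistic networks with one hidden layer.

\end{document}
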